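# Fast Pointwise Solutions for Graph p-Laplacian Learning at Every Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph $p$-Laplacian learning extends labels from a few vertices of a graph to all of them. Large exponents are needed when labels are scarce, but the energy then barely depends on most vertices. Solvers that approximate the energy need a number of digits proportional to $p$ before their predictions are guaranteed to be accurate. At $p=\infty$, the best published bound for $n$ vertices and $m$ edges is $\tilde O(mn)$. This paper gives a deterministic algorithm that computes every prediction to inverse-polynomial accuracy in time $m^{1+o(1)}$, uniformly over $p\in[2,\infty]$, on graphs with polynomially bounded weights. The algorithm parallels a principle from planning with sparse rewards: settle the highest remaining peak of the solution and never revisit it. Its main ingredient is a procedure that descends by one scale, at an amortized cost governed by the edges that matter at that scale.

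## 1 Introduction

Semi-supervised learning on a graph predicts a value at each unlabeled vertex by choosing the smoothest function that agrees with the labels. Smoothness is commonly measured by summing the $p$-th powers of the differences across edges. The classical choice $p=2$ [2] degenerates when unlabeled data is plentiful [3]. Avoiding this requires an exponent larger than the dimension of the data [4], and the limit $p=\infty$ is known as Lipschitz learning [5].

Large exponents bring a computational difficulty. An edge whose slope is half the largest slope contributes a $2^{-p}$ fraction as much energy, so a function of nearly optimal energy may be badly wrong at many vertices. Kyng, Rao, Sachdeva and Spielman [5] pointed out this obstacle and turned to $p=\infty$. There they obtained time $O(n(m+n\log n))$ and reported that they could not prove a better bound. Whether the predictions can be computed in almost-linear time, regardless of $p$, has remained open.

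This paper shows that they can. Our processing order resembles that of Bertram, Yang and Wei [1] on deterministic Markov decision processes. They describe the value function by peaks that arise from cycles of rewards, and they process the peaks from highest to lowest. A processed peak is final, which makes the running time independent of the discount factor. Here the exponent plays the role of the discount factor, and the peaks are the edges that carry the largest flows in an associated circulation. We find and settle them in decreasing order, and we cross empty ranges of scales for free.

We restrict attention to polynomially bounded weights and inverse-polynomial accuracy. Time counts real arithmetic operations, including $\exp$ and $\ln$.

## 2 Background

### 2.1 p-Laplacian Learning

An instance is an undirected graph with $n$ vertices, $m$ edges, lengths $d_e>0$ and weights $w_e>0$. Some vertices carry labels in $[0,1]$, with at least one in each component. For an edge oriented as $e=(x,y)$, write $\nabla_e u=u(x)-u(y)$. The solution $u_p$ is the unique extension of the labels that minimizes

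$$\sum_e w_e\,|\nabla_e u/d_e|^p .$$

The solution $u_\infty$ lexicographically minimizes the slopes $|\nabla_eu|/d_e$, sorted in decreasing order [5].

### 2.2 Cycle Solvers

A *circulation* is a signed flow with zero net flow at each node. We use the following result of Chen, Kyng, Liu, Meierhans and Probst Gutenberg [17, Section 3, Theorem 3.8].

**Cycle solver.** *There are $\chi=m^{o(1)}$ and a deterministic data structure for the following task. It is given a graph with lengths $\bar\ell_e>0$, gradients $\bar g_e$, a step size $\Gamma$ and a resolution $\eta\le\Gamma$. These numbers, and the reciprocals of $\bar\ell_e,\Gamma,\eta$, are polynomially bounded. It implicitly maintains a circulation under three operations.*

- *Read$(e)$ returns the flow on $e$.*
- *Set$(e)$ replaces the length and gradient of $e$.*
- *Step either certifies that $|\bar g^\top\Delta|\le\sum_e\bar\ell_e|\Delta_e|$ for all circulations $\Delta$, or succeeds. On success it adds a circulation with $\sum_e\bar\ell_e|\Delta_e|\le\Gamma$ and $\bar g^\top\Delta\le-\Gamma/\chi$. It then reports a set of arcs that includes every arc whose flow has moved by more than $\eta/\bar\ell_e$ since it was last set or reported.*

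*Initialization takes time $m^{1+o(1)}$. Each operation and each report takes amortized time $m^{o(1)}$. In total, $k$ successful steps cause at most $k(\Gamma/\eta)m^{o(1)}$ reports.*

The interface printed in [17] applies Read and Set to arcs that have just been reported. Its underlying cycle finder is fully dynamic [17, Definition 1.3 and Section 3], and its flow is stored in dynamic trees. Any requested arc can therefore be treated as reported, which gives the form above.

We also use the deterministic Laplacian solver of [19]. For $k$ edges with weights and inverse weights at most $m^{O(1)}$, it reaches any inverse-polynomial error in the energy norm in time $k\,m^{o(1)}$.

## 3 Related Work

Almost-linear algorithms for $p$-norm flow and voltage problems were developed in [7, 8, 9], and general convex flows were treated in [10]. Their guarantees concern the objective value. Pointwise error $\varepsilon$ can require objective error $\varepsilon^{\Theta(p)}$, so these guarantees give almost-linear time only for small $p$. Practical solvers are studied in [11, 12]. The polynomial convergence times of local relaxation, which is the analogue of value iteration, are analyzed in [13, 14].

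For $p=\infty$, the algorithms of [6, 5] repeatedly fix a steepest path. They share the highest-first order of [1], and they are exact, but they may search the whole graph for each path. Contracting arcs that carry large flow is also central to Orlin's scaling algorithm [15].

Our use of cycle steps with a barrier follows [10, 16, 17, 18]. In particular, [17] detects and contracts strongly connected components by watching flows grow. Our exponential penalty is a standard device [21], and our stage procedure is a rescaled, continuous relative of the Frank–Wolfe method [20]. The new ingredients are the local guarantee of Theorem 3 and its amortization over all scales in Theorem 4.

We know of no published algorithm with a pointwise guarantee in almost-linear time when $p$ grows polynomially with $m$, or when $p=\infty$.

## 4 Methodology

**Theorem 1.** *Fix a constant $c$. Suppose that $d_e,w_e\in[m^{-c},m^c]$ and $\varepsilon\ge m^{-c}$. For every $p\in[2,\infty]$, a deterministic algorithm computes $u$ with $\|u-u_p\|_\infty\le\varepsilon$ in time $m^{1+o(1)}$. The bound does not depend on $p$.*

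We prove this by solving a more general flow problem. Appendix 1 gives a small example.

### 4.1 Flow Networks

**Definition 1.** A *network* is a strongly connected directed multigraph with $n$ nodes and at most $m$ arcs, with a $C^2$ function $T_e:\mathbb R\to\mathbb R$ on each arc. For some $U\ge1$ we require

$$0\le T_e''\le T_e',\qquad T_e'\ge 1/U,\qquad |T_e(0)|\le U,\qquad T_e'(0)\le U. \tag{1}$$

A potential $u$ drives the flow $F_e(u)=\exp(T_e^{-1}(\nabla_eu))$. It is an *equilibrium* if $F(u)$ is a circulation.

Equilibria are the minimizers of

$$\Theta(u)=\sum_e\int_{-\infty}^{\nabla_eu}\exp(T_e^{-1}(t))\,dt.$$

Modulo constants, $\Theta$ is strictly convex, and it is coercive by strong connectivity. So there is an equilibrium $u^*$, unique up to a constant. Write $F^*=F(u^*)$, $t_e^*=\nabla_eu^*$, and $\operatorname{osc}(u)=\max u-\min u$.

**Theorem 2.** *Suppose that $U,1/\varepsilon\le m^{O(1)}$ and that all $F_e^*\le1$. A deterministic algorithm computes $u$ with $\operatorname{osc}(u-u^*)\le\varepsilon$ in time $m^{1+o(1)}$.*

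Theorems 1 and 2 are proved in Appendix 4. The smallest flow may be $\exp(-m^{\Theta(1)})$, and it can still determine a coordinate of $u^*$.

### 4.2 Levels and Peaks

The algorithm measures flow in units of $e^\lambda$, where the *level* $\lambda$ starts at $0$ and decreases. It maintains a circulation $f$ that follows the unknown target $\phi=e^{-\lambda}F^*$. Let $M$ be a large power of $m$, specified in Appendix 2.

**Definition 2.** Each arc is *live* or *settled*. A live arc with $f_e\ge M$ is a *peak*. A *cluster* is a connected component of the settled arcs, with directions ignored.

The algorithm stores a potential $\hat u$ on each cluster, up to a constant. Let $u^\sharp$ minimize $\Theta$ over all choices of these constants. Equivalently, $F(u^\sharp)$ has zero net flow out of each cluster. A *contracted circulation* is a vector on the live arcs with zero net flow out of each cluster.

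For $y>0$, define the error of an arc and a barrier by

$$V_e(y)=\int_{\phi_e}^{y}\big(T_e(\lambda+\ln x)-t_e^*\big)\,dx,\qquad b(y)=\frac1y-\ln y,\qquad s(y)=-b'(y)=\frac1y+\frac1{y^2}.$$

The unknown vector $t^*$ is orthogonal to all circulations. We can therefore decrease $\sum_e V_e$ without knowing it. From $T_e'\ge1/U$ we get

$$U\,V_e(y)\ \ge\ y\ln(y/\phi_e)-y+\phi_e\ \ge\ \big(\sqrt y-\sqrt{\phi_e}\big)^2. \tag{2}$$

**Definition 3.** A state is *good* if $\operatorname{osc}(u^\sharp-u^*)\le M^{-3/4}$ and every live arc has $m^{-2}\le f_e<M$ and $V_e(f_e)\le m^2$.

### 4.3 Solution for a Single Phase

A *phase* lowers $\lambda$ by $\ln2$, which doubles the target. Within a phase, $f^0$ and $\phi$ denote the flow and target before the change, while $\lambda$ and $V_e$ refer to the new level. If we knew $\phi$, we would move to

$$f^\circ=f^0+\phi .$$

The goal is to do almost as well as $f^\circ$ without inspecting the whole graph.

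Each live arc has a stored *reference* $r_e$ within one percent of $f_e^0$. Put $s_e=s(r_e)$ and $h_e=V_e''(r_e)$. The arc is *heavy* if $r_e^2h_e\ge1$ and *light* otherwise. Let $H$ be the set of heavy arcs. The phase decreases

$$\Psi(y)=\sum_{e\text{ live}}\Psi_e(y_e),\qquad \Psi_e=V_e+b+W_e,\qquad W_e(y)=\exp\!\big(\beta(3/4-y/r_e)\big),$$

where $\beta=O(\log m)$. The penalty $W_e$ stops a flow from falling far below its reference. Write

$$D(x,y)=\Psi(x)-\Psi(y)-\nabla\Psi(y)^\top(x-y).$$

**Definition 4.** Let $f'$ be the flow at the end of the phase. The *size* $N$ and *surplus* $S$ of the phase are

$$N=\omega+|H|+\sum_{e\text{ live}}s_e\phi_e,\qquad S=\max\{0,\Psi(f^\circ)-\Psi(f')\},$$

where $\omega>0$ is an inverse-polynomial tolerance.

**Theorem 3.** *There are parameters $K=m^{o(1)}$ and $Q=K^{o(1)}$ such that a phase starting from a good state makes at most $K^9(N+S)$ successful steps, and*

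$$\max\{\Psi(f')-\Psi(f^\circ),\ D(f^\circ,f')\}\le Q\,(N/K+S).$$

See Appendix 3 for the proof. The difficulty is that approximate cycle steps move flow on irrelevant arcs, and later steps may have to undo that movement. We control this by running a few *stages*. A stage that starts at $a$ decreases

$$P(f,\tau)=\tau\big(\Psi(y)-\Psi(a)\big),\qquad y=a+(f-a)/\tau, \tag{3}$$

while $\tau$ grows from $1/K$ to $1$. Raising $\tau$ shrinks the effect of all earlier steps without changing $f$. Apart from the surplus, a stage divides the error bound by about $K/\chi$ and multiplies the bound on the distance to $f^\circ$ by only $O(\chi)$.

### 4.4 Solution for Multiple Phases

**Theorem 4.** *Every phase starts from a good state, and the sum of $N+S$ over all phases is $m^{1+o(1)}$.*

See Appendix 4 for the proof.

#### 4.4.1 Algorithm

```
1  procedure Sweep
2      λ ← 0;  f ← a circulation with 1 ≤ f_e ≤ 3m
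3      while some arc is live
4          λ ← λ − ln 2;  refresh the arcs that are due
5          for i = 1, …, L:  Stage(i)
6          reset the references of the arcs refreshed in this phase
7          SettlePeaks
8      return û
```

Line 2 starts with all arcs live. Line 4 begins a phase and updates only those arcs whose stored data has become stale. Line 5 brings the flow to the new level. Line 6 prepares the next phase. Line 7 fixes the potential differences across the peaks and merges their clusters. Runs of phases in which nothing would change are skipped. Appendix 2 specifies each operation.

## 5 Conclusion

We have shown that all predictions of graph $p$-Laplacian learning can be computed to inverse-polynomial accuracy in almost-linear time, uniformly over $p\in[2,\infty]$. This is optimal up to the factor $m^{o(1)}$.

That factor is large, and we report no experiments. Open directions include a practical implementation, exponentially varying edge weights, and an exact almost-linear algorithm for $p=\infty$.

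## Appendix 1: Example Graph

Take unit lengths and weights and two unlabeled vertices. Vertex $x$ has neighbors labeled $1,0,0$, and vertex $y$ has neighbors labeled $1/4,0$. Then

$$u_p(x)=\frac1{1+2^{1/(p-1)}},\qquad u_p(y)=\frac18.$$

The optimal energy is at least $2^{1-p}$. Changing $u(y)$ to $1/4$ raises it by at most $4^{-p}$, so relative energy error $2^{-p}$ permits a constant prediction error. Replacing $p$ by $\infty$ is not accurate enough either, since it moves $u(x)$ by $\Theta(1/p)$.

The flows at $x$ and $y$ have orders $2^{-p}$ and $8^{-p}$. For large $p$, Sweep settles $x$ first and reaches $y$ after $\Theta(p)$ further levels.

## Appendix 2: Detailed Pseudocode

### Parameters

We may assume that $m$ is large, $\varepsilon\le1$ and $\chi\ge\ln m$.

To build the initial flow, fix an out-tree and an in-tree at one root. For each arc, take the closed walk from the root through that arc and back along the trees. The sum of these walks has $1\le f_e\le3m$ and is computable in linear time.

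Since $F_e^*\le1$, we have $t_e^*\le U$. Strong connectivity then gives $|t_e^*|\le nU$. By (1), the initial errors satisfy $V_e(f_e)\le15m^2U$. Divide all $T_e$ and $\varepsilon$ by this number, and enlarge $U$ so that (1) still holds. This only rescales $u^*$, and now $V_e(f_e)\le1$ initially.

Set $M=(Um/\varepsilon)^{24}$. In a good state, (2) gives $\phi_e\le2M$ on live arcs. Also $\ln F_e^*\ge-(n+1)U^2$ by (1). Hence at most $J=m^{O(1)}$ phases can start from a good state. Set $\omega=1/(2J)$.

Let $\beta$ be a sufficiently large multiple of $\ln m$. Define

$$\ln K=(\ln m)^{2/3}(\ln\chi)^{1/3},\qquad \Lambda_i=K^{L-1-i}\quad(0\le i\le L),$$

where $L=O(\ln m/\ln K)$ makes $\Lambda_0$ at least a sufficiently large power of $m$. Finally, $Q=(C\chi)^{L+1}$ for a sufficiently large absolute constant $C$. Since $\ln\chi=o(\ln m)$, we have $K=m^{o(1)}$, and $Q,\chi,L,\beta$ are all $K^{o(1)}$.

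### Lengths and refreshes

We keep one cycle solver for each stage. The flow $f$ is the initial flow plus the circulations of all $L$ solvers. For stage $i$, write $\Lambda=\Lambda_i$ and use $\Gamma=\Lambda K^{-7}$ and $\eta=\Lambda K^{-9}$. For a live arc, put

$$\ell_e^0=\Lambda s_e+\frac{\sqrt{\Lambda h_e}}K\,\mathbf 1[e\in H],\qquad \ell_e(y)=\ell_e^0+\frac{|W_e'(y)|}K,\qquad \delta_e=\frac{\Lambda}{\ell_e^0}.$$

Thus $\delta_e\le1/s_e\le r_e$, and $\delta_e=1/s_e$ on light arcs.

Let $\tilde f_e$ be the last value read for $f_e$. Let $\tilde a_e$ be the last value read at or before the start of the current stage, and put

$$\tilde y_e(\tau)=\tilde a_e+(\tilde f_e-\tilde a_e)/\tau.$$

Between stages, put $\tilde y_e=\tilde f_e$.

To *refresh* a live arc, read its flow. Then, in every solver, set its gradient to $\Psi_e'(\tilde y_e)+t_e^*$ and its length to that solver's $\ell_e(\tilde y_e)$. The gradient is computable because $t_e^*$ cancels. During a stage, a refresh also starts a *timer*, which expires when $\tilde y_e(\tau)$ has moved by $K^{-6}\delta_e$. Timers are kept in a priority queue.

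A settled arc has gradient $\nabla_e\hat u$ and length $M^{-2/3}$ in every solver. Its flow may have either sign, and its reports are ignored.

```
1  procedure Stage(i)
2      τ ← 1/K;  refresh the heavy arcs
3      repeat
4          while Step on solver i succeeds:  refresh the reported live arcs
5          raise τ until a timer expires or τ = 1
6          if τ < 1:  refresh the arcs whose timers expired
7      until τ = 1
8      refresh again every arc refreshed in this stage
```

Line 4 decreases $P$ at fixed $\tau$. Line 5 advances $\tau$ only while the solver's certificate is in force. Line 8 ensures that all stored data is evaluated at $\tilde f_e$ when the next stage begins.

To *reset* an arc, put $r_e=f_e$, record the level $\lambda_e=\lambda$, and refresh it as a light arc. All arcs are reset initially. A live arc is *due* when

$$r_e\big(T_e(\lambda_e+\ln r_e)-T_e(\lambda+\ln r_e)\big)\ge K^{-3}. \tag{4}$$

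Its due phase is found by binary search and stored in a priority queue. By convexity of $T_e$, the left side of (4) is at least $r_e^2h_e\ln2$. Every heavy arc is therefore due, so $H$ is known. Every light arc has $r_e<U$.

If a phase has no due arc and no successful step, then no stored data changes. We then jump to the next phase with a due arc. The analysis includes the skipped phases.

### Settling peaks

```
1  procedure SettlePeaks
2      B ← live arcs with f_e ≥ 100·U·m²
3      choose a shift of each cluster to minimize (5)
4      merge clusters along a spanning forest of the peaks, using these shifts
5      mark all peaks as settled
```

All arcs of $B$ were refreshed in this phase, so their flows are known. With $z_e=\lambda+\ln f_e$ and $c_e=f_e/T_e'(z_e)$, line 3 minimizes

$$\sum_{e\in B}c_e\big(\nabla_eu-T_e(z_e)\big)^2 \tag{5}$$

over potentials $u$ that differ from $\hat u$ by a constant on each cluster. This is a Laplacian system with $|B|$ edges. We solve it so that each $\nabla_eu$, for $e\in B$, has error at most $1/M$. Line 4 relabels the smaller cluster in each merge.

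## Appendix 3: Single Phase Proof

Fix a phase that starts from a good state. Sums are over live arcs unless stated otherwise. Call $y$ *valid* if $y_e\ge r_e/2$ for all live arcs.

We have $V_e''(y)=T_e'(\lambda+\ln y)/y$, which is nonincreasing by (1). For $y\ge r_e/2$, it follows from (1) and the definition of $b$ that

$$\frac{h_er_e}{2y}\le V_e''(y)\le2h_e,\qquad b''(y)\le8s_e^2. \tag{6}$$

The new target is at most $4M$, so (2) gives $y\le8M+2UV_e(y)$. Therefore, for all $y>0$,

$$V_e(y)+b(y)\ge\tfrac12V_e(y)+1/y-\ln(8M). \tag{7}$$

Since an arc's last refresh, each solver has changed its flow by at most $K^{-9}/s_e$ without reporting it. The total change is at most $K^{-8}/s_e$, which confirms that $r_e$ is within one percent of $f_e^0$. Our choice of $\beta$ then gives

$$\sum W_e(f_e^\circ)\le\sum W_e(f_e^0)\le me^{-\beta/5}\le\omega .$$

The quantities $|\Psi(f^0)|$, $|\Psi(f^\circ)|$ and $D(f^\circ,f^0)$ are at most $m^{O(1)}$, with an exponent that does not depend on $\beta$ or $L$.

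At fixed $f$, differentiating (3) gives

$$\partial_\tau P=-D(a,y)\le0. \tag{8}$$

**Lemma 1.** *Throughout a stage, $y$ is valid and $\Psi(y)\le\Psi(a)$. Each successful step $\Delta$ lowers $P$ by at least $\Gamma/(2\chi)$ and satisfies $\Lambda\sum s_e|\Delta_e|\le\Gamma$. While $\tau$ advances, and at the end of the stage, every contracted circulation $\Delta$ satisfies*

$$|\nabla\Psi(y)^\top\Delta|\le4\sum\ell_e(y_e)|\Delta_e|. \tag{9}$$

*The number of expired timers is at most twice the number of successful steps.*

*Proof.* Recall that $\Lambda\ge1/K$, that light arcs have $h_e\le s_e^2$, and that $W_e''=\beta|W_e'|/r_e$. With (6), these facts give, on the valid range,

$$\Psi_e''\le K^3\ell_e/\delta_e,\qquad |(\ln\ell_e)'|\le K/\delta_e. \tag{10}$$

Once reports have been handled, both $|f_e-\tilde f_e|$ and $|a_e-\tilde a_e|$ are at most $K^{-8}\delta_e$. For light arcs this was shown above. Heavy arcs are refreshed when the stage starts, so only the current solver contributes. Hence $|y_e-\tilde y_e(\tau)|\le2K^{-7}\delta_e$.

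Timers allow a further error of $K^{-6}\delta_e$, and one step moves $y_e$ by at most $K\Gamma/\ell_e^0=K^{-6}\delta_e$. So $y_e$ stays within $3K^{-6}\delta_e$ of the point at which its data was evaluated, even along a step.

Suppose inductively that $y_e\ge0.6r_e$ for all live arcs. Then all points involved in the next step or advance of $\tau$ are valid. By (10), the stored length is within a factor of two of $\ell_e(y_e)$. By (4), a stale level changes the gradient by at most $K^{-3}/r_e\le K^{-2}\ell_e^0$. Together with (10), this gives

$$|\bar g_e-t_e^*-\Psi_e'(y_e)|\le\bar\ell_e/K. \tag{11}$$

On settled arcs, (11) holds with $\Psi_e=0$, because the error there is at most $M^{-3/4}$.

Integrate (11) along a step and use $t^{*\top}\Delta=0$. The change in $P$ is at most $-\Gamma/\chi+\Gamma/K\le-\Gamma/(2\chi)$. The bound on $\sum s_e|\Delta_e|$ follows from $\bar\ell_e\ge\Lambda s_e$.

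Since $P$ starts at zero, (8) now gives $\Psi(y)\le\Psi(a)\le\Psi(f^0)$. By (7), each $W_e(y_e)$ is at most $\Psi(f^0)+m\ln(8M)<e^{0.15\beta}$. Thus $y_e\ge0.6r_e$, which closes the induction. The same bounds keep all solver inputs polynomially bounded.

For (9), extend $\Delta$ to a circulation along a spanning forest of the settled arcs. Each forest arc carries at most $\sum|\Delta_e|$. Every live arc has

$$\ell_e\ge K^{-2}(UM)^{-1/2}\ge nM^{-2/3},$$

because light arcs have $r_e<U$ and heavy arcs have $h_e\ge1/(UM)$. The extension therefore has stored length at most $3\sum\ell_e(y_e)|\Delta_e|$. The solver's certificate and (11) give (9).

Finally, let $x_e$ be the total absolute movement of $f_e$ in the stage. The number of its expired timers is at most

$$\frac{K^6}{\delta_e}\int_{1/K}^1\frac{|\tilde f_e-\tilde a_e|}{\tau^2}\,d\tau\le\frac{K^7x_e}{\delta_e}+\frac1K .$$

This number is an integer, so it is at most $2K^7x_e/\delta_e$. Each step adds at most $K^{-7}$ to $\sum x_e/\delta_e$, which proves the last claim. ∎

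By (7), $P$ is bounded below, so every stage terminates. Define

$$d(a)=N+\sum s_e|f_e^\circ-a_e|.$$

**Lemma 2.** *For valid $a$ and $y$,*

$$\sum\ell_e(y_e)|f_e^\circ-a_e|\le O(\Lambda d(a))+O(1/K)\big(D(f^\circ,a)+D(f^\circ,y)+D(a,y)\big).$$

*Proof.* Put $\Delta=f^\circ-a$. We bound the three parts of the length in turn. The part $\Lambda s_e$ contributes at most $\Lambda d(a)$.

For the heavy part, let $\mu_e=\max(a_e,f_e^\circ)/r_e$. Then $\sum_H\mu_e\le2d(a)$, and (6) gives $D(f^\circ,a)\ge\sum_Hh_e\Delta_e^2/(4\mu_e)$. By Cauchy–Schwarz,

$$\frac1K\sum_H\sqrt{\Lambda h_e}\,|\Delta_e|\le\frac3K\sqrt{\Lambda d(a)\,D(f^\circ,a)}\le\frac2K\big(\Lambda d(a)+D(f^\circ,a)\big).$$

For the penalty part, fix an arc and two values $x,y$, and put $v=\beta(x-y)/r_e$. The Bregman divergence of $W_e$ is $D_W(x,y)=W_e(y)(e^{-v}-1+v)$. Treating $|v|\ge2$ and $|v|<2$ separately gives

$$|W_e'(y)|\,|x-y|\le2D_W(x,y)+15W_e(x),\qquad W_e(y)\le D_W(x,y)+8W_e(x).$$

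Use $|\Delta_e|\le|f_e^\circ-y_e|+|a_e-y_e|$ and apply the first inequality to both terms. The second inequality bounds $\sum W_e(a_e)$ by $D(f^\circ,a)+8\omega$. The remaining error is $O(\omega/K)=O(\Lambda d(a))$. ∎

*Proof of Theorem 3.* Let $f^i$ be the flow after stage $i$, and put $g_i=\Psi(f^i)-\Psi(f^\circ)$. By Lemma 1 the $g_i$ are nonincreasing, so $g_i\ge-S$. We show by induction that

$$\max\{g_i,\ D(f^\circ,f^i),\ \Lambda_id(f^i)\}\le(C\chi)^{i+1}(\Lambda_iN+S). \tag{12}$$

For $i=0$, this follows from $d(f^0)\le2N$, $N\ge\omega$ and the choice of $\Lambda_0$.

For stage $i\ge1$, put $a=f^{i-1}$, $\Lambda=\Lambda_i$ and $Y=(C\chi)^i(\Lambda N+S)$. The induction hypothesis gives

$$g_{i-1}\le KY,\qquad D(f^\circ,a)\le KY,\qquad \Lambda d(a)\le Y,\qquad S\le Y.$$

The implied constants below are absolute and do not depend on $C$.

By the definition of $D$,

$$D(a,y)=g_{i-1}+D(f^\circ,y)+\nabla\Psi(y)^\top(f^\circ-a).$$

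The vector $f^\circ-a$ is a contracted circulation. While $\tau$ advances, (9) and Lemma 2 therefore give

$$(1+O(1/K))\,D(a,y)\ge g_{i-1}-O(Y).$$

Since $g_{i-1}\le KY$ and $D\ge0$, we obtain $D(a,y)\ge g_{i-1}-O(Y)$.

Let $R$ be the total decrease of $P$ caused by steps. The final value of $P$ is $g_i-g_{i-1}$. Integrating (8) over $[1/K,1]$ gives

$$g_i+R\le g_{i-1}/K+O(Y)=O(Y).$$

Hence $g_i\le O(Y)$. Also $R=O(Y)$, because $g_i\ge-Y$. Lemma 1 then yields

$$\Lambda d(f^i)\le\Lambda d(a)+2\chi R=O(\chi Y).$$

At the end of the stage, apply (9) and Lemma 2 with both $a$ and $y$ equal to $f^i$:

$$D(f^\circ,f^i)=-g_i-\nabla\Psi(f^i)^\top(f^\circ-f^i)\le O(\chi Y)+O(1/K)\,D(f^\circ,f^i).$$

Thus $D(f^\circ,f^i)=O(\chi Y)$, and (12) holds when $C$ is large enough.

Taking $i=L$ proves the stated inequality, since $\Lambda_L=1/K$. Stage $i$ makes at most $2\chi R/\Gamma=O(\chi QK^8(N+S))$ successful steps. The total over $L$ stages is at most $K^9(N+S)$. ∎

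## Appendix 4: Proof of Algorithm

Parts 1 and 2 prove Theorem 4 by induction over the phases, starting from the initial state, which is good. Part 3 proves Theorem 2, and Part 4 proves Theorem 1.

### Part 1: Paying for the phases

Let $\Phi$ be $\sum_{\text{live}}(V_e+b)(f_e)$ plus, for each settled arc, the value of $b(f_e)$ when it was settled. Initially $\Phi\le2m$. Settling an arc cannot increase $\Phi$.

Consider a phase, and let $V_e^0$ be the error function at the old level. Then $V_e(y)=2V_e^0(y/2)$. The *gain* of an arc under the ideal move to $f^\circ$ is

$$G_e=\Big[V_e^0(f_e^0)-2V_e^0\Big(\frac{f_e^0+\phi_e}2\Big)\Big]+\big[b(f_e^0)-b(f_e^0+\phi_e)\big].$$

Both brackets are nonnegative, since $V_e^0$ is convex, $V_e^0(\phi_e)=0$ and $b$ is decreasing. Put $G=\sum G_e$ and $\theta_e=(f_e^0)^2\,(V_e^0)''(f_e^0)$.

If $\phi_e\le f_e^0/2$, the first bracket is at least $\theta_e/16$, because $(V_e^0)''$ is nonincreasing. Otherwise the second bracket is at least $\ln(3/2)$. Thus

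$$G_e\ge\min(1,\theta_e)/16. \tag{13}$$

Heavy arcs have $\theta_e\ge1/2$, so $|H|\le32G$.

If $\phi_e\le8f_e^0$, the second bracket is at least $\phi_es(f_e^0)/81$. The remaining arcs have a flow far below their target, and we account for them by

$$Z=\sum_{e:\ \phi_e>8f_e^0}\phi_e\,s(f_e^0).$$

Initially $Z=0$. The bounds above give

$$N\le\omega+200G+2Z. \tag{14}$$

Let $\Phi'$ and $Z'$ be the values after the phase. An arc counted in $Z'$ has $f_e^\circ\ge\phi_e>4f_e'$. The contribution of its barrier to $D(f^\circ,f')$ is

$$\int_{f_e'}^{f_e^\circ}\big(s(f_e')-s(y)\big)\,dy\ge\tfrac12(f_e^\circ-2f_e')\,s(f_e')\ge\tfrac14\phi_e\,s(f_e').$$

Hence $Z'\le8D(f^\circ,f')$.

Treating $S=0$ and $S>0$ separately, Theorem 3 implies

$$\Psi(f')-\Psi(f^\circ)+\frac S2+\frac{D(f^\circ,f')}{2Q}\le\frac{2QN}K.$$

We also have $\Phi'\le\Phi-G+\omega+\Psi(f')-\Psi(f^\circ)$. Combining these with (14) and $K\ge800Q^2$ gives

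$$\Phi'+\frac{G+S}2+\frac{Z'}{16Q}\le\Phi+\frac Z{32Q}+2\omega. \tag{15}$$

Sum (15) over the phases so far. Since $2\omega J=1$, we find that $\Phi\le2m+1$ at the end of each phase, even before its peaks are settled.

Assume inductively that all previously settled arcs had flow at most $5M$ when they were settled. Then (7) gives

$$\sum_{\text{live}}\big(V_e(f_e)/2+1/f_e\big)\le2m+1+m\ln(8M)\le m^2/2 .$$

So every live arc has $V_e(f_e)\le m^2$ and $f_e\ge m^{-2}$. By (2) it also has $f_e\le5M$, which continues the induction. After the peaks are settled, the live arcs meet the conditions of Definition 3.

Finally, $\Phi\ge-m\ln(8M)$. Summing (15) and using (14) gives

$$\sum_{\text{phases}}(G+S)=O(m\log m),\qquad\sum_{\text{phases}}N=O(Qm\log m). \tag{16}$$

### Part 2: Accuracy of the settled peaks

It remains to maintain $\operatorname{osc}(u^\sharp-u^*)\le M^{-3/4}$. Assume this holds before a call to SettlePeaks. In this part $\phi$ denotes the target at the new level. Put $\phi^\sharp=e^{-\lambda}F(u^\sharp)$ and $v_e=\ln(\phi_e^\sharp/f_e)$.

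By (2) and Part 1, $|\sqrt{f_e}-\sqrt{\phi_e}|\le m\sqrt U$. By (1), $|\ln(\phi_e^\sharp/\phi_e)|\le UM^{-3/4}$. For $e\in B$, these bounds and $F_e^*\le1$ give

$$|v_e|\le1,\qquad f_ev_e^2=O(Um^2),\qquad T_e'(z_e)\le2U.$$

We have $\nabla_eu^\sharp=T_e(z_e+v_e)$. Taylor expansion with (1) gives

$$c_e\big(\nabla_eu^\sharp-T_e(z_e)\big)=f_e\big(v_e+O(v_e^2)\big)=\phi_e^\sharp-f_e+O(Um^2). \tag{17}$$

On live arcs outside $B$, both $f_e$ and $\phi_e^\sharp$ are $O(Um^2)$. The vector $\phi^\sharp-f$ is a contracted circulation. Hence the flow on $B$ given by the left side of (17) has total absolute imbalance $O(Um^3)$ over the clusters.

Let $u$ minimize (5) exactly. Then $c_e(\nabla_eu-T_e(z_e))$ is a contracted circulation on $B$. By subtraction, the flow $c_e\nabla_e(u-u^\sharp)$ also has total imbalance $O(Um^3)$. This flow runs downhill in a potential on the clusters, so it is acyclic, and no arc carries more than the total imbalance. A peak has $c_e\ge M/(2U)$, so

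$$|\nabla_e(u-u^\sharp)|\le\xi,\qquad \xi=O(U^2m^3/M).$$

The same bound holds for the computed solution.

Let $u^{\sharp\sharp}$ be the constrained minimizer after the merge, and put $q=u^{\sharp\sharp}-u^\sharp$. It is constant on old clusters and changes by at most $\xi$ across each new forest arc.

Suppose two consecutive values of $q$ differ by more than $\xi$. The nodes above that gap form a union of new clusters, so both potentials drive zero net flow out of this set. But passing from $u^\sharp$ to $u^{\sharp\sharp}$ strictly increases every outgoing flow and strictly decreases every incoming flow. This is a contradiction, so $\operatorname{osc}(q)\le n\xi$.

Fewer than $n$ calls merge any clusters, and initially $u^\sharp=u^*$. Thus $\operatorname{osc}(u^\sharp-u^*)\le n^2\xi\le M^{-3/4}$ at all times. Together with (16), this proves Theorem 4. ∎

### Part 3: Running time

All states are good, so all arcs are settled within $J$ phases. There is then one cluster, and $\operatorname{osc}(\hat u-u^*)\le M^{-3/4}\le\varepsilon$.

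By Theorems 3 and 4, there are $m^{1+o(1)}$ successful steps. Since $\Gamma/\eta=K^2$, they cause $m^{1+o(1)}$ reports. Lemma 1 gives the same bound for expired timers.

One phase adds at most $2\theta_e$ to the left side of (4). By (13), an arc therefore accumulates gain $\Omega(K^{-3})$ between a reset and the phase in which it is due. By (16), arcs are due $O(K^3m\log m)$ times in total.

Every other refresh, reset or membership in $B$ can be charged to a due arc or a report in the same phase, with overhead $O(L)$. Each executed phase, other than the first, has a due arc or follows a phase with a due arc or a successful step. Each unsuccessful Step is followed by an expired timer or by the end of a stage.

Each of these operations costs amortized time $m^{o(1)}$, and all merges together cost $O(n\log n)$. This proves Theorem 2. ∎

### Part 4: From learning to networks

Assume $\varepsilon\le1$, and rescale so that $d_e\ge1$ and $w_e\le1$. Put $\rho_e=(d_e^p/w_e)^{1/(p-1)}$, with $\rho_e=d_e$ when $p=\infty$. Then $1\le\rho_e\le\rho$ for some $\rho=m^{O(1)}$ that does not depend on $p$. Write $[x]^k=\operatorname{sgn}(x)|x|^k$ and $x_e=\nabla_eu_p/\rho_e$. The maximum principle gives $|x_e|\le1$.

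Call a cut *free* if one of its sides contains no labeled vertex, and orient all its edges in the same direction. Shifting the unlabeled side cannot improve $u_p$. Therefore, over any free cut,

$$\sum_e[x_e]^{p-1}=0\quad(p<\infty),\qquad \max_ex_e+\min_ex_e=0\quad(p=\infty). \tag{18}$$

**The network.** Set

$$\sigma=\frac{\varepsilon}{4n\rho},\qquad k=\min\Big\{p-1,\ \frac{\ln(3m)}\sigma\Big\}.$$

Delete edges between labeled vertices, and merge all labeled vertices into a root of potential zero. Replace each edge by two opposite arcs. For an arc, let $o_e$ be the label of its original tail minus the label of its original head, where missing labels count as zero. Give it the function

$$T_e(z)=\rho_e\big(e^{z/k}+\sigma^2z/k\big)-o_e .$$

The network is strongly connected and satisfies (1) with $U=m^{O(1)}$, independently of $p$.

Let $\tilde u$ be its equilibrium with the labels restored. An arc with $\nabla_e\tilde u/\rho_e=x$ carries flow $\alpha(x)^k$, where $\alpha+\sigma^2\ln\alpha=x$. The net flow on its edge is $\alpha(x)^k-\alpha(-x)^k$, which is odd and strictly increasing in $x$. The maximum principle gives $\tilde u\in[0,1]$. Hence $|x|\le1$ and all flows are at most $1$. Theorem 2 now computes $\tilde u$ to error $\varepsilon/2$ in time $m^{1+o(1)}$.

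**Comparison with $u_p$.** For $|x|\le1$ we have

$$x\le\alpha(x)\le\max(x,0)+\sigma,$$

because $\sigma^2\ln(1/\alpha)\le\sigma$ whenever $\alpha\ge\sigma$. Also $a-b\le(a^k-b^k)^{1/k}\le a$ for $a\ge b\ge0$. The net flow on each edge can therefore be written as $[\tilde x_e]^k$, where

$$|\tilde x_e|\le1,\qquad|\tilde x_e-\nabla_e\tilde u/\rho_e|\le\sigma .$$

These net flows sum to zero over every free cut.

Consider a gap of size $\kappa$ between consecutive values of $\tilde u-u_p$. This function vanishes on all labeled vertices, so the gap defines a nonempty free cut. Orient it from the higher side to the lower side. Every edge of the cut satisfies

$$\tilde x_e\ge x_e+\kappa/\rho-\sigma. \tag{19}$$

If $k=p-1$, then (18) and (19) force $\kappa\le\rho\sigma$.

Otherwise $k=\ln(3m)/\sigma<p-1$. If at most $m$ numbers in $[-1,1]$ have signed $j$-th powers summing to zero, with $j\ge k$, then

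$$|\max+\min|\le1-m^{-1/j}\le\sigma.$$

This bound applies to $\tilde x$. By (18) it also applies to $x$, including when $p=\infty$. Now (19) gives $2(\kappa/\rho-\sigma)\le2\sigma$.

In both cases $\kappa\le2\rho\sigma=\varepsilon/(2n)$. There are fewer than $n$ gaps, so $\|\tilde u-u_p\|_\infty\le\varepsilon/2$. This proves Theorem 1. ∎
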